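# How Far Distributed Routing Can Exceed the Backward Propagation Bound under Cascading Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discrete-time model of Savla, Como and Dahleh for cascading failures in acyclic flow networks with one origin and one destination. The output of their Backward Propagation Algorithm (BPA) was stated to be an upper bound on the margin of resilience of every distributed oblivious routing policy. We disprove this on a network with ten links, and determine how far the bound can be exceeded. If at most $k$ intermediate nodes have more than one upstream neighbor, the margin of resilience is at most $k+1$ times the BPA value. The factor $k+1$ is best possible for every $k$, even for out-degree two and continuous policies. Over networks with at most $m$ links, the worst-case factor is $\Theta(m)$; this lower bound uses a discontinuous policy and exponentially precise flow values. The original bound does hold on trees, on series-parallel networks, and for flow-monotone policies on all acyclic networks. Our constructions use the inflow of a node to tell it about failures further downstream, and rely on the propagation times of the model.

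## I. Introduction

A local response to a link failure can overload other links and bring down an entire flow network. It is therefore important to know how much resilience can be obtained from routing decisions that use only local information.

Savla, Como and Dahleh [1] made this question precise. In their model each node observes its inflow and the status of its outgoing links, while an adversary reduces link capacities over time. The margin of resilience is the least total reduction that stops the network from delivering its inflow. Their Backward Propagation Algorithm computes a number $S^*$, and [1, Theorem 1] states that no distributed policy on an acyclic network has margin larger than $S^*$. A matching policy is given for trees of out-degree at most three, provided that this policy is *flow monotone*, that is, a larger inflow never lowers the flow on an outgoing link. Outside trees, $S^*$ is described there as conservative. The model is reviewed in [2]. Related work gives a backward recursion for tree-like networks with spill-back [3], and shows that added capacity can harm a locally routed network [4]. We know of no earlier policy with margin above $S^*$.

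This paper shows that the inflow of a node can carry much more information than the BPA accounts for. When a node with two upstream neighbors fails, both of them notice. One can report the failure, through a small change of flow, to a node upstream of the other. That node can then move a large amount of flow away from the damaged region.

Signaling through control actions is a classical theme in decentralized control [5], as is writing messages in the low-order digits of a control [6]. That failures carry useful information upstream was observed in [3]. Here the signaling links must themselves withstand the adversary, and the signal must arrive before the cascade does.

We make three contributions. First, we give a small counterexample to [1, Theorem 1] and prove a corrected bound $(\kappa+1)S^*$, where $\kappa$ counts certain nodes at which paths merge. We also prove the original bound for series-parallel networks and for flow-monotone policies. Second, we show that the factor $\kappa+1$ cannot be lowered for any $\kappa$. Third, we construct networks on which $S^*$ is bounded by a constant while the optimal margin grows linearly with the number of links. On these networks, requiring flow monotonicity costs a linear factor in resilience.

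Section II recalls the model and the BPA. Section III states the results, Section IV proves them, and Section V concludes. A monotonicity property of the BPA is proved in the Appendix.

We use the following notation. A link $e$ has head $\tau_e$, and $\mathcal E_v^+$ is the set of links leaving node $v$. If $(u,v)$ is a link, $u$ is an *upstream neighbor* of $v$. An inequality between vectors refers to their common coordinates. We write $\mathbf 1'x$ for the sum of the entries of $x$, and $[a]^+=\max\{a,0\}$. Numbered statements of [1] refer to its arXiv version.

## II. Dynamical Model and Problem Formulation

A *network* $\mathcal N=(\mathcal V,\mathcal E,C)$ is a finite acyclic directed multigraph with positive link capacities. It has one origin $0$ and one destination $n$, and every node lies on a path from $0$ to $n$. The other nodes are *intermediate*. The origin receives a constant inflow $\lambda>0$, smaller than the min-cut capacity. As in [1], a network is a *tree* if deleting $n$ leaves a directed tree.

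**Definition 1.** A *distributed routing policy* $\mathcal G$ assigns to each node $v\ne n$, nonempty $\mathcal J\subseteq\mathcal E_v^+$ and $\mu\ge0$ a vector $G^v(\mathcal J,\mu)\in\mathbb R_+^{\mathcal J}$ whose entries sum to $\mu$. It must be *link monotone*:
$$G^v(\mathcal J,\mu)\le G^v(\mathcal K,\mu)\qquad\text{for }\emptyset\neq\mathcal K\subseteq\mathcal J .$$
It is *flow monotone* if, in addition, $G^v(\mathcal J,\cdot)$ is nondecreasing for every intermediate $v$ and every $\mathcal J$.

Link monotonicity is automatic at nodes of out-degree at most two.

The state at time $t$ consists of the active nodes $\mathcal V(t)$, the active links $\mathcal E(t)$, the flows $f(t)$ and the residual capacities $C(t)$. Put $\mathcal E_v^+(t)=\mathcal E_v^+\cap\mathcal E(t)$. Let $\lambda_v(t)$ be the total flow on the active links entering $v$, with $\lambda_0(t)=\lambda$. The dynamics of [1] is
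$$
\begin{aligned}
\mathcal E(t+1)&=\{e\in\mathcal E(t): f_e(t)<C_e(t),\ \tau_e\in\mathcal V(t)\},\\
\mathcal V(t+1)&=\{n\}\cup\{v\in\mathcal V(t):\mathcal E_v^+(t)\ne\emptyset\},\\
f_e(t+1)&=G^v_e\big(\mathcal E_v^+(t),\lambda_v(t)\big),\qquad e\in\mathcal E_v^+(t),\\
C_e(t+1)&=C_e(t)-\delta_e(t+1).
\end{aligned}\tag{1}
$$
The *disturbance* $\delta$ is nonnegative and satisfies $\sum_t\delta(t)\le C$. Its magnitude is $\mathcal D(\delta)=\sum_{t,e}\delta_e(t)$. An active link with $f_e(t)\ge C_e(t)$ is *overloaded*.

Initially all nodes and links are active, $C(0)=C$, and $f(0)$ is the equilibrium flow induced by the policy. This flow must be feasible, meaning that $f_e(0)<C_e$ for all $e$. We extend the initial state to negative times.

If a node is inactive from time $t$, its incoming links are inactive from time $t+1$. An upstream neighbor that thereby loses its last link is inactive from time $t+2$. Thus failures move upstream at two steps per link, while changes of flow move downstream at one step per link.

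### A. Problem Formulation

**Definition 2.** The dynamics is *transferring* if $\lambda_n(t)\to\lambda$. The *margin of resilience* $\mathcal R(\mathcal N,\lambda,\mathcal G)$ is the infimum of $\mathcal D(\delta)$ over the disturbances under which the dynamics is not transferring. Its supremum over distributed routing policies is $\mathcal R^*(\mathcal N,\lambda)$.

After the last deactivation, the flows settle in finite time and are conserved at all active intermediate nodes. Hence the dynamics is transferring if and only if the origin is always active (see also [1, Proposition 2]).

The BPA is the following recursion. Put $S_n\equiv+\infty$ and $S(\emptyset,r,\mu)=0$. For $v\ne n$, $e\in\mathcal E_v^+$ and $\emptyset\ne\mathcal J\subseteq\mathcal E_v^+$, let
$$
\begin{aligned}
S_e(\mu)&=\min\{[C_e-\mu]^+,\ S_{\tau_e}(\mu)\},\\
\mathcal X(\mathcal J,r,\mu)&=\{x\in\mathbb R_+^{\mathcal J}: r\le x\le C,\ \mathbf 1'x=\mu\},\\
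S(\mathcal J,r,\mu)&=\sup_{x\in\mathcal X(\mathcal J,r,\mu)}\ \min_{e\in\mathcal J}\Big(S_e(x_e)+S(\mathcal J\setminus\{e\},x,\mu)\Big),\\
S_v(\mu)&=S(\mathcal E_v^+,\mathbf 0,\mu),
\end{aligned}\tag{2}
$$
where a supremum over the empty set is $0$. The output is $S^*(\mathcal N,\lambda)=S_0(\lambda)$. The functions $S_v$ and $S_e$ are nonincreasing (Lemma 4 in the Appendix). If $\mathcal E_v^+=\{e_1,e_2\}$, then (2) gives
$$
S_v(\mu)\le\sup_{x\in\mathcal X(\mathcal E_v^+,\mathbf 0,\mu)}\min\big\{S_{e_1}(x_1)+S_{e_2}(\mu),\ S_{e_2}(x_2)+S_{e_1}(\mu)\big\}.\tag{3}
$$

Theorem 1 of [1] asserts that $\mathcal R^*\le S^*$ on every network. We ask how large $\mathcal R^*$ can actually be relative to $S^*$.

## III. Main Results

In our constructions, a *wide* link is one of capacity $2^{|\mathcal E|+1}\lambda$. By (1), the inflow of a node never exceeds $\lambda$ times the number of paths reaching it from the origin. Hence no disturbance of magnitude less than $\lambda$ overloads a wide link.

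### A. A simple setting

**Example 1.** Take nodes $0,v,w,a,z,q,n$, inflow $\lambda=132$, and the following ten links.

| Links | Capacity |
|---|---|
| $(0,v),\ (v,w),\ (v,q),\ (w,a),\ (a,z)$ | wide |
| $(0,z)$ | 5 |
| $(z,n)$ | 16 |
| $(w,n)$ and two parallel links $(q,n)$ | 50 each |

We claim that $S^*\le 119/12<10\le\mathcal R^*$.

By (3), $S_q(\mu)\le[50-\mu/2]^+$ for $\mu\ge50$. Likewise $S_w(\mu)\le58-\mu$ on $[16,50]$, and $S_w(\mu)=0$ for $\mu\ge66$. For $\mu\in[127,132]$, any split at $v$ sends at least $(\mu+16)/3$ to $w$ or at least $(2\mu-16)/3$ to $q$. Hence $S_v(\mu)\le(158-\mu)/3$, and
$$S^*\le\max_{0\le x\le5}\min\Big\{5-x+\frac{26}3,\ \frac{26+x}3\Big\}=\frac{119}{12}.$$

Now let each node act as follows when both of its outgoing links are active.

- The origin sends $\min\{\mu,1\}$ to $z$.
- Node $v$ sends $(51,80)$ to $(w,q)$ when its inflow is $131$, and $(44,88)$ when its inflow is $132$. Its action at other inflows is immaterial.
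- Node $w$ sends $\min\{\mu,40\}$ to $n$.
- Node $q$ splits its inflow equally.

Initially $(0,z)$ and $(z,n)$ each have $4$ units of spare capacity, and the three links of capacity $50$ carry $40$ each.

Let $\mathcal D(\delta)<10$, and follow the dynamics until one of these three links is first overloaded. Suppose $z$ is inactive from time $t$. Then $(0,z)$ is inactive from $t+1$ at the latest, so $v$ receives $132$ from $t+2$ and $w$ receives $44$ from $t+3$. The link $(w,a)$ is inactive only from $t+3$. Thus none of the three links ever carries more than $44$.

Moreover, they carry more than $40$ only after $(0,z)$ or $(z,n)$ has been overloaded, and the first such overload costs at least $4$. Overloading one of the three therefore requires magnitude at least $\min\{10,4+6\}=10$. So they stay active, and so does the origin. $\square$

The extra unit of inflow tells $v$ about a failure three links downstream, and $v$ responds by sending *less* flow to $w$.

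**Remark 1.** The proof of [1, Theorem 1] is an induction based on [1, Lemma 3], which concerns a node with constant inflow. In Example 1, an attack downstream of $v$ changes the inflow of $v$, so that hypothesis does not pass to the induction. This does not affect the results of [1] on trees.

### B. Upper bound on the margin of resilience

Let $\mathcal U_v$ be the set of nodes reachable from $v$, including $v$.

**Definition 3.** An intermediate node $z$ is a *crossing node* if there is a node $v\ne z$ such that

1. $z\in\mathcal U_v$;
2. $z$ has an upstream neighbor outside $\mathcal U_v$;
3. some path from $v$ to $n$ avoids $z$.

The number of crossing nodes is $\kappa(\mathcal N)$.

The basic example is the head of the bridge link in the Wheatstone network, the classical obstruction to being series-parallel [7]. A network is *series-parallel* if it is built from single links by series and parallel compositions.

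**Proposition 1.** Every crossing node has at least two upstream neighbors. Trees and series-parallel networks have no crossing nodes.

**Theorem 1.** Let $\mathcal N$ be an acyclic network with inflow $\lambda$, and $\mathcal G$ a distributed routing policy. Then:

(i) $\mathcal R(\mathcal N,\lambda,\mathcal G)\le(\kappa(\mathcal N)+1)\,S^*(\mathcal N,\lambda)$;

(ii) if $\mathcal G$ is flow monotone, $\mathcal R(\mathcal N,\lambda,\mathcal G)\le S^*(\mathcal N,\lambda)$.

### C. Lower bounds on the margin of resilience

The factor in Theorem 1(i) is optimal.

**Theorem 2.** For every integer $k\ge1$ and every $\varepsilon\in(0,1)$ there are an acyclic network $\mathcal N$, an inflow $\lambda$ and a distributed routing policy $\mathcal G$ with
$$S^*(\mathcal N,\lambda)\le1,\qquad \mathcal R(\mathcal N,\lambda,\mathcal G)\ge(1-\varepsilon)(k+1).$$
The network is a tree with $k$ added links, and has out-degree at most two. Exactly $k$ of its intermediate nodes have more than one upstream neighbor. The policy is continuous and piecewise linear in the inflow.

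In particular, on a tree with one added link the optimal margin can be almost twice the BPA value. The networks in Theorem 2 are very large compared with $k$. A different construction gives the optimal order of growth in the size of the network.

**Theorem 3.** For every $N=2^H$ with integer $H\ge1$ there are an acyclic network $\mathcal N$ with fewer than $1735N$ links, an inflow $\lambda$ and a distributed routing policy $\mathcal G$ with
$$S^*(\mathcal N,\lambda)\le2304,\qquad \mathcal R(\mathcal N,\lambda,\mathcal G)\ge24N.$$

Since $\kappa+1\le|\mathcal V|-1\le|\mathcal E|$, the three theorems give the following.

**Corollary 1.** For a class of acyclic networks, consider the least $c$ such that $\mathcal R^*\le cS^*$ throughout the class.

(i) For networks with at most $k\geq 1$ crossing nodes, $c=k+1$. The same holds for networks in which at most $k$ intermediate nodes have more than one upstream neighbor.

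(ii) For networks with at most $m$ links, $c=\Theta(m)$.

On the networks of Theorem 3, $\mathcal R^*$ exceeds the margin of every flow-monotone policy by a factor $\Omega(|\mathcal E|)$.

**Remark 2.** All our constructions use the timing in (1). The policy in Theorem 3 is discontinuous and reads exponentially small parts of its inflow, as Definition 1 permits. We have not optimized the constants.

## IV. Proofs of the Main Results

### A. Proof of Proposition 1

A crossing node has one upstream neighbor in $\mathcal U_v$ and another outside it. This proves the first claim and the claim about trees.

For series-parallel networks we use induction. A single link has no intermediate node. Suppose that $z$ is a crossing node, with witness $v$, in a composition of two smaller networks.

In a parallel composition, $v\ne0$ because $\mathcal U_0=\mathcal V$. So $v$ and $z$ are intermediate nodes of the same component, and $z$ is a crossing node there.

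In a series composition, condition 3 prevents $z$ from being the junction. If $z$ lies in the first component, it is a crossing node there. If $z$ lies in the second, then so does $v$, since otherwise $\mathcal U_v$ would contain that whole component. Again $z$ is a crossing node there. Each case contradicts the induction hypothesis. $\blacksquare$

### B. Proof of Theorem 1

We use a depth-first attack, as in [1], and restart it whenever a crossing node fails. The first lemma fixes the order in which the links leaving a node are attacked.

**Lemma 1.** For every $v\ne n$ and $\mu\ge0$ there is an ordering $e_1,\dots,e_d$ of $\mathcal E_v^+$ such that the numbers $x_i=G^v_{e_i}(\{e_i,\dots,e_d\},\mu)$ satisfy $\sum_iS_{e_i}(x_i)\le S_v(\mu)$.

*Proof.* We prove the following by induction on $|\mathcal J|$. If $r\in\mathbb R_+^{\mathcal J}$ satisfies $r\le C$ and $r\le G^v(\mathcal J,\mu)$, then $\mathcal J$ has an ordering whose corresponding sum is at most $S(\mathcal J,r,\mu)$. For the empty set the sum is zero. Otherwise put $x=G^v(\mathcal J,\mu)$.

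If $x\le C$, then $x\in\mathcal X(\mathcal J,r,\mu)$. So some $e$ satisfies $S_e(x_e)+S(\mathcal J\setminus\{e\},x,\mu)\le S(\mathcal J,r,\mu)$. Put $e$ first. By link monotonicity, the induction hypothesis applies to $\mathcal J\setminus\{e\}$ with lower bound $x$.

If $x_e>C_e$ for some $e$, put this link first. It contributes $S_e(x_e)=0$. The other links can be ordered to contribute at most $S(\mathcal J\setminus\{e\},r,\mu)$, which is at most $S(\mathcal J,r,\mu)$ by Lemma 4. $\blacksquare$

Without further disturbance, (1) reaches a steady state in finite time. In a steady state every active node has a path to $n$ consisting of active nodes and links. To *strike* an active link $e$ in a steady state is to lower its residual capacity to its flow $f_e$ and wait for the next steady state. This costs at most $C_e-f_e$ and deactivates $e$.

Define two procedures, whose decisions are all made in steady states.

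- **Node$(v,\mu)$.** Take $e_i$ and $x_i$ from Lemma 1. For $i=1,\dots,d$, call Link$(e_i,x_i)$ if $e_i$ is still active.
- **Link$(e,x)$.** If $[C_e-x]^+\le S_{\tau_e}(x)$, strike $e$. Otherwise call Node$(\tau_e,\mu')$. For part (i), $\mu'$ is the current inflow of $\tau_e$. For part (ii), $\mu'=x$.

If the node or link targeted by a call is inactive in some steady state, that call ends at once, together with all calls nested in it. A call that runs to its end also leaves its target inactive.

Say that a call Link$(e,x)$ is *sound* if $f_e\ge x$ when it is made. In that case a strike costs at most $[C_e-x]^+$, and $\mu'\ge x$. By Lemma 1, monotonicity of $S_{\tau_e}$ and backward induction on the nodes, we obtain:

(∗) As long as all Link calls are sound, Link$(e,x)$ spends at most $S_e(x)$ and Node$(v,\mu)$ spends at most $S_v(\mu)$, whether or not they are interrupted.

While Node$(v,\mu)$ is dealing with $e_i$, the set $\mathcal J$ of active links leaving $v$ satisfies $e_i\in\mathcal J\subseteq\{e_i,\dots,e_d\}$. Link monotonicity then gives
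$$G^v_{e_i}(\mathcal J,\mu)\ge x_i.\tag{4}$$

*Part (ii).* Run Node$(0,\lambda)$. In each steady state, every pending call Node$(v,\mu)$ has $\lambda_v\ge\mu$, and every pending call Link$(e,x)$ has $f_e\ge x$. This follows by descending through the pending calls from the origin, using (4) and flow monotonicity. Hence all calls are sound. By (∗), the origin is deactivated at cost at most $S^*$.

*Part (i).* A *round* is a call Node$(0,\lambda)$. We abandon it at the first steady state in which some crossing node, active at the start of the round, is inactive. We start new rounds until the origin is inactive. At most $\kappa$ rounds are abandoned, so there are at most $\kappa+1$ rounds.

We claim that the inflow of $v$ stays equal to $\mu$ while Node$(v,\mu)$ is pending. By (4) and (∗), each round then costs at most $S^*$, which proves (i).

The claim is clear for $v=0$. Otherwise, suppose the call starts at time $t_0$ and is still pending in a steady state at time $t_1$. An *entry* is a node of $\mathcal U_v\setminus\{n\}$ with an upstream neighbor outside $\mathcal U_v$.

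Suppose an entry $z$ is active at $t_0$ and inactive at $t_1$. Since the call is pending, $z\ne v$. Since the round has not been abandoned, $z$ is not a crossing node. Thus every path from $v$ to $n$ contains $z$. This is impossible, because $v$ is active in the steady state at $t_1$. So no entry changes status during $[t_0,t_1]$.

Now consider the nodes outside $\mathcal U_v$ and the links leaving them. They receive no flow from $\mathcal U_v$, and none of these links is struck during the call. By (1), their evolution depends on $\mathcal U_v$ only through the status of the entries. They are in a steady state at $t_0$, so their state is constant on $[t_0,t_1]$. These links include all links entering $v$, and the claim follows. $\blacksquare$

### C. Proof of Theorem 2

We begin with a rule for bounding the BPA, which is also used for Theorem 3. Fix a level $L>0$. A node or link has *type* $(\alpha,\beta)$, where $0\le\alpha\le\beta$, if its function $S_v$ or $S_e$ is at most $L$ on $[\alpha,\infty)$ and vanishes on $[\beta,\infty)$. By (2), a link inherits any type of its head, and a node of out-degree one inherits any type of its outgoing link.

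**Lemma 2.** Let $\mathcal E_v^+=\{e_1,e_2\}$, where $e_1$ has type $(\alpha_1,\beta_1)$.

(a) Node $v$ has type $(\alpha_1+C_{e_2},\beta_1+C_{e_2})$.

(b) If $e_2$ has type $(\alpha_2,\beta_2)$ and $\alpha_1+\alpha_2\ge\max\{\beta_1,\beta_2\}$, then $v$ has type $(\alpha_1+\alpha_2,\beta_1+\beta_2)$.

*Proof.* For (a), if $\mu\ge C_{e_2}$ then $S_{e_2}(\mu)=0$, and every split in (3) has $x_1\ge\mu-C_{e_2}$.

For (b), if $\mu\ge\alpha_1+\alpha_2$ then $S_{e_1}(\mu)=S_{e_2}(\mu)=0$, and every split has $x_i\ge\alpha_i$ for some $i$. If $\mu\ge\beta_1+\beta_2$, every split has $x_i\ge\beta_i$ for some $i$. $\blacksquare$

In this subsection $L=1$. A *block* of height $h$ is a complete binary tree of wide links, directed away from its root, in which each of the $2^h$ leaves has one link of capacity $2$ to $n$. Its nodes split their inflow equally among their active links.

A leaf has type $(1,2)$, so the root has type $(2^h,2^{h+1})$ by Lemma 2(b). The next lemma shows that a tall block is nevertheless expensive to destroy when its inflow is slightly below $2^h$.

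**Lemma 3.** Suppose no wide link is overloaded. Suppose the root of a block of height $h$ becomes inactive, and its inflow is at most $2^h\rho$ at all earlier times. Then the total disturbance within the block is at least
$$[2-\rho]^++h\,[2-2\rho]^+ .$$

*Proof.* The case $h=0$ is immediate. For $h\ge1$, both children of the root become inactive before it does. The first to do so, with ties broken arbitrarily, receives at most $2^{h-1}\rho$ until then. The other receives at most $2^{h-1}(2\rho)$. By induction, their disjoint blocks suffer disturbances of at least $[2-\rho]^++(h-1)[2-2\rho]^+$ and $[2-2\rho]^+$, respectively. $\blacksquare$

We use $k+1$ blocks of rapidly increasing size. Every split of the inflow leaves some block vulnerable, so the BPA value is at most $1$. Our policy exposes one block at a time, and moves its flow to the next block when it fails.

**Parameters.** Choose a power $\theta$ of $1/2$ with $\theta\le\varepsilon/4$. For $1\le j\le k+1$, put
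$$\eta=\tfrac12\theta^{k+1},\qquad d=\frac{k+1}{2\eta},\qquad N_j=2^d\theta^{-j},\qquad p=\sum_{i=1}^{k+1}N_i,$$
$$y_1=(1+2\theta)N_1,\qquad y_j=(1-\eta)N_j-1\ \ (j\ge2),\qquad Y_j=y_1+\dots+y_j .$$
Here $d$ is an integer with $d\ge16(k+1)$. We need two inequalities:
$$Y_j+j\le(1+3\theta)N_j,\tag{5}$$
$$Y_{k+1}\ge p+(k+1)(2k+1).\tag{6}$$
Inequality (5) holds for $j=1$ because $\theta N_1=2^d\ge1$. For $j\ge2$, induction gives $Y_j+j\le2N_{j-1}+N_j=(1+2\theta)N_j$. For (6), note that $\eta p\le2\eta N_{k+1}=\theta N_1$. Hence
$$Y_{k+1}\ge p+2\theta N_1-\eta p-k\ge p+2^d-k,$$
and $2^d\ge2(k+1)^2$.

**The network.** All links whose capacity is not given are wide.

- There is a path $0=u_1,\dots,u_k,v_1,\dots,v_k,w_{k+1}$, and a link $(v_j,w_j)$ for each $j\le k$.
- For $j\le k+1$, node $w_j$ has a *bypass* link to $n$ of capacity $p+k+1$. It also starts a path of $k+1$ links to the root $z_j$ of a block with $N_j$ leaves.
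- For $j\le k$, there is a *sensor* link $(u_j,z_j)$ of capacity $k+2$.

Without the sensor links this is a tree, and the structural claims of the theorem hold. Set $\lambda=(k+1)p+Y_{k+1}+k$.

**The BPA value.** By Lemma 2(a), $w_j$ has type $(p+k+1+N_j,\ p+k+1+2N_j)$. Apply Lemma 2(b) successively at $v_k,\dots,v_1$. Its condition holds because every type involved has $\alpha\ge p$ and $\beta-\alpha\le p$. Then apply Lemma 2(a) at $u_k,\dots,u_1$. The origin has a type with
$$\alpha=(k+1)(p+k+1)+p+k(k+2).$$
By (6), $\alpha\le\lambda$. Hence $S^*\le1$.

**The policy.** Only the actions with both links active need to be specified. Node $u_j$ sends $\min\{\mu,1\}$ on its sensor link, and $w_j$ sends $\min\{\mu,p\}$ on its bypass. For $s\in\{0,\dots,k\}$, define
$$a_j(s)=\begin{cases}p,& j\le s,\\ p+Y_j+s,& j=s+1,\\ p+y_j,& j>s+1,\end{cases}\qquad\qquad \bar a_j(s)=\sum_{i=j}^{k+1}a_i(s).$$
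Then $\bar a_1(s)=\lambda-k+s$. When its inflow is $\bar a_j(s)$, node $v_j$ sends $a_j(s)$ to $w_j$.

This rule is consistent. For $s\ge j-1$, the value $\bar a_j(s)=\lambda-k+s-(j-1)p$ is strictly increasing in $s$. For $s<j-1$, both $a_j(s)$ and $\bar a_j(s)$ are constant, and $\bar a_j(s)<\bar a_j(j-1)$. Extend the amount sent to $w_j$ by linear interpolation through these points and $(0,0)$, and keep it constant beyond the last point.

In the initial equilibrium each bypass carries $p$ and each sensor link carries $1$. By (5), each leaf of a block carries at most $1+3\theta<2$. So this equilibrium is feasible.

**Resilience.** Let $\mathcal D(\delta)<(1-\varepsilon)(k+1)$. We show that no bypass is ever overloaded, so the origin stays active. Suppose instead that this first happens at time $T$. In what follows we consider only times up to $T$.

All nodes $u_j,v_j,w_j$ and the links between them are active. An active sensor link carries $1$ and is not overloaded. Let $t_j$ be the first time at which $z_j$ is inactive, with $t_j=\infty$ if $z_j$ is active at $T$. Sensor link $j$ is active exactly for $t\le t_j$. By (1),
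$$\lambda_{v_1}(t)=\lambda-k+s(t),\qquad s(t)=\big|\{j\le k:\ t_j+k+1-j<t\}\big|,$$
and therefore
$$\lambda_{w_j}(t)=a_j\big(s(t-\min\{j,k\})\big).\tag{7}$$

*The blocks fail in order.* Let $j\ge2$ and $t_j\le T$. If the inflow of $z_j$ had been at most $y_j+1=(1-\eta)N_j$ at all earlier times, Lemma 3 would give $\mathcal D(\delta)\ge2\eta d=k+1$. So by (7), $s(t)=j-1$ for some $t<t_j$. Hence at least $j-1$ other block roots became inactive before $z_j$. Applying this to the largest index of an inactive root shows that the inactive roots always form an initial segment of $z_1,\dots,z_{k+1}$.

*The last block survives.* By (5) and (7), the inflow of $z_j$ never exceeds $(1+3\theta)N_j$. By Lemma 3, each failed block costs at least $1-3\theta\ge1-\varepsilon$. So not all blocks fail, and $t_{k+1}=\infty$.

*The signal arrives in time.* The first link of the path from $w_j$ to $z_j$ is active for all $t\le t_j+2k$. At these times $w_j$ assigns $p$ to its bypass. If $t>t_j+2k$, then $t_1,\dots,t_j\le t_j$ implies $s(t-\min\{j,k\})\ge j$. By (7), the entire inflow of $w_j$ is then $p$.

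Thus every bypass carries $p$ at time $T$, while its residual capacity exceeds $p$. This contradicts the choice of $T$. $\blacksquare$

### D. Proof of Theorem 3

We can no longer afford long paths that hold back each failure until a signal arrives. Instead, every node of a binary tree keeps some capacity in reserve and is told about the failures below it. When its reserve is exceeded, it sends the whole surplus toward a single link, which is sacrificed. We show that these sacrifices account for at most half of the failed links into the destination. The height-dependent reserves resemble the density thresholds used in sparse tables [8].

**The network.** Put $b=576$, $M=bN$ and $\gamma=2^{-M-1}$. All links whose capacity is not given are wide.

- $\mathcal T$ is a complete binary tree of height $H$, directed away from its root. Its $N$ leaves have height $0$.
- There are $M$ *exit nodes* $z_0,\dots,z_{M-1}$, each with one link of capacity $8$ to $n$. They are divided into $N$ groups of size $b$. Each leaf of $\mathcal T$ has links to the nodes of its own group. Let $Z_v$ be the set of exit nodes below $v\in\mathcal T$.
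- Each $v\in\mathcal T$ has a *monitor* $\hat v$. Unless $v$ is the root, $\hat v$ has an *upward* link to the monitor of the parent of $v$. If $v$ is a leaf, $\hat v$ has a link to every node of $Z_v$. Otherwise $\hat v$ has a link to $v$ and a link to $n$.
- The origin has a link to the root of $\mathcal T$, and a link of capacity $M/2$ to a node $u$. Node $u$ has a link to the monitor of every leaf.

This network is acyclic and has $3M+7N-4<1735N$ links. For a set $A$ of exit nodes, write $\langle A\rangle=\sum_{z_i\in A}2^i$, so that $\langle A\rangle<2^M$. Set
$$\lambda=9M/2+\gamma(2^M-1).$$

**The BPA value.** At a leaf of $\mathcal T$, every outgoing link has $S_e(\mu)\le[8-\mu]^+$. We claim that $S(\mathcal J,r,\mu)\le[8|\mathcal J|-\mu]^+$ there, and use induction on $|\mathcal J|$. Given a split $x$, if some $x_e\ge8$, choose that link in (2). Otherwise any link will do, since $8-x_e\le\min\{8,\ 8|\mathcal J|-\mu\}$.

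With $L=4b$, the leaves therefore have type $(4b,8b)$. By Lemma 2(b) the root has type $(4M,8M)$. By Lemma 2(a) the origin has a type with $\alpha=9M/2\le\lambda$. Hence $S^*\le4b=2304$.

**Quotas.** Put $s_h=36(h+1)(h+2)$. Then
$$\sum_{h\ge0}\frac1{s_h}=\frac1{36},\qquad\sum_{h\ge0}\frac{s_h}{2^h}=b.\tag{8}$$
For a set $A$ of exit nodes and $v\in\mathcal T$ of height $h$, define the integers
$$Q_v(A)=\begin{cases}6\,|Z_v\setminus A|,& v\text{ a leaf},\\ q_{v'}(A)+q_{v''}(A),& v\text{ with children }v',v'',\end{cases}\qquad q_v(A)=[Q_v(A)-s_h]^+ .$$
We call $q_v(A)$ the *quota* of $v$. Both quantities depend only on $A\cap Z_v$, are nonincreasing in $A$, and vanish when $Z_v\subseteq A$. By induction on the height and (8),
$$Q_v(\emptyset)-Q_v(A)\le6\,|A\cap Z_v|,\qquad Q_{\rm root}(A)\ge6(M-|A|)-bN=5M-6|A|.\tag{9}$$

**The policy.** The origin, $u$ and the monitors use fixed proportions. At each of these nodes the outgoing links are ordered, and the shares of inactive links are added to the first active link. Such a rule is link monotone. The proportions are chosen as follows.

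- The origin sends $9M/2$ to the root and the rest to $u$.
- Node $u$ sends $\gamma\langle Z_v\rangle$ to the monitor of each leaf $v$.
- That monitor sends $\gamma2^i$ to each $z_i\in Z_v$. Its upward link has share zero and comes first.
- Any other monitor $\hat v$ sends the fraction $1-\gamma$ to $v$. It sends the fraction $\gamma$ upward, or to $n$ if $v$ is the root. Its link to $n$ comes first.

A leaf of $\mathcal T$ with active set $\mathcal J$ sends $\min\{\mu/|\mathcal J|,6\}$ on every active link. It adds $[\mu-6|\mathcal J|]^+$ to the first active link in a fixed order. This rule is also link monotone.

Finally, put $\omega_h=(1-\gamma)\gamma^h$, and let $v\in\mathcal T$ have height $h\ge1$ and children $v',v''$. Given inflow $\mu$, it *reads* the set $A\subseteq Z_v$ with
$$\langle A\rangle=\big\lfloor(\mu-\lfloor\mu\rfloor)/\omega_h\big\rfloor,$$
taking $A=\emptyset$ if there is no such set. When both links are active, it sends $\min\{\lfloor\mu\rfloor,q_{v'}(A)\}$ to $v'$ and the rest to $v''$.

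**What the nodes know.** Let $\mathcal D(\delta)<M/24=24N$, and let $A(t)$ be the set of exit nodes inactive at time $t$. We show that $|A(t)|\le M/12$ for all $t$, which keeps the root and the origin active. Suppose this first fails at time $T$, and consider only times up to $T$.

The root is active, so $(0,u)$ carries less than $1/2$ and is not overloaded. Node $u$ and the monitors have wide paths to $n$ and stay active. By (1), the monitor of a node $v$ of height $h\ge1$ has inflow $\gamma^h\langle A(t-h-1)\cap Z_v\rangle$ at time $t$. So an active $v$ receives
$$\omega_h\,\langle A(t-h-2)\cap Z_v\rangle$$
from its monitor.

The other contribution to its inflow is an integer plus a remainder in $[0,\omega_h)$. This holds at the root, where the remainder is zero. If it holds at height $h$, the fractional part of the whole inflow is less than $\omega_h2^M=\omega_{h-1}/2$. That part is passed to a single child, so the assertion holds at height $h-1$.

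Consequently $v$ reads exactly
$$A_v(t):=A(t-h-2)\cap Z_v,$$
and the inflow of a leaf has fractional part less than $1/2$. For a leaf put $A_v(t)=A(t-1)\cap Z_v$. Its active links at time $t$ are those leading to $Z_v\setminus A_v(t)$.

**Counting overflows.** For an active $v\in\mathcal T$, call $(v,t)$ an *overflow* if
$$\lfloor\lambda_v(t)\rfloor>Q_v(A_v(t)).$$
By (9), the root has no overflow, because $5M-6(M/12)=9M/2$.

Let $v$ have height $h\ge1$. Say that $v$ *exceeds the quota* of a child $c$ at time $t$ if the integer part of the flow it sends to $c$ is larger than $q_c(A_v(t))$. This happens for at most one child, and only if $(v,t)$ is an overflow.

When both links are active, this follows from the routing rule. If the link to a child is inactive at time $t$, all exit nodes below that child were inactive at time $t-2h-1\le t-h-2$. That child then has quota zero, so the other child has quota $Q_v(A_v(t))$, and the conclusion holds again.

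Call an overflow $(v,t)$ *inherited* if the parent of $v$ exceeded the quota of $v$ at time $t-1$, and *fresh* otherwise. Every overflow at a leaf traces back through inherited overflows to a fresh one. Each overflow is passed to at most one child. Hence there are no more leaf overflows than fresh overflows.

Let $(v,t)$ be fresh, where $v$ has height $h$. The set read by its parent at time $t-1$ meets $Z_v$ in $A(t-h-4)\cap Z_v$, which contains $A_v(t-3)$. Therefore
$$0\le Q_v(A_v(t))<\lfloor\lambda_v(t)\rfloor\le\big[Q_v(A_v(t-3))-s_h\big]^+,$$
and so $Q_v(A_v(t-3))-Q_v(A_v(t))>s_h$.

These differences are nonnegative for every $t$. By telescoping and (9), their sum over $t\le T$ is at most $18|A(T)\cap Z_v|$. Thus $v$ has at most $18|A(T)\cap Z_v|/s_h$ fresh overflows. At each height the sets $Z_v$ partition the exit nodes. By (8), the number of leaf overflows up to time $T$ is therefore at most
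$$18\,|A(T)|\sum_{h\ge0}\frac1{s_h}=\frac{|A(T)|}2.\tag{10}$$

**Counting failures.** A leaf without an overflow sends less than $6+1/2$ on each link. A leaf with an overflow violates this bound on at most one link. A monitor adds less than $1/2$ at an exit node. Hence the link leaving an exit node carries less than $7$, apart from at most one exit node for each leaf overflow.

The initial equilibrium has no fresh overflows, and thus no overflows at all. In particular it is feasible.

Overloading a link of capacity $8$ that carries less than $7$ costs more than $1$. By (10),
$$|A(T)|\le\mathcal D(\delta)+\frac{|A(T)|}{2}.$$
So $|A(T)|\le2\mathcal D(\delta)<M/12$, contradicting the choice of $T$. $\blacksquare$

## V. Conclusions and Future Work

The BPA value bounds the margin of resilience on trees and series-parallel networks, and for flow-monotone policies on all acyclic networks. In general, distributed routing can exceed it. The worst-case factor is exactly $k+1$ with at most $k$ crossing nodes, and $\Theta(m)$ with at most $m$ links. Flow monotonicity, which [1] uses to obtain optimal policies on trees, can thus cost a linear factor on other topologies.

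Two questions remain open here. One is whether a linear factor is possible when routing functions have a bounded Lipschitz constant or inflows are measured with noise. The other is to characterize the topologies on which the BPA bound holds for all capacities; we have shown only that having no crossing nodes suffices.

## Appendix

The following is a variant of the lemma in the appendix of [1], and the interpolation step is taken from there. We prove it in the form needed above.

**Lemma 4.** Let $v\ne n$ and $\mathcal K\subseteq\mathcal J\subseteq\mathcal E_v^+$. Let $r\in\mathbb R_+^{\mathcal J}$ and $\tilde r\in\mathbb R_+^{\mathcal K}$ satisfy $r\le C$ and $r\le\tilde r$, and let $\mathbf 1'r\le\mu\le\tilde\mu$. Then
$$S(\mathcal K,\tilde r,\tilde\mu)\le S(\mathcal J,r,\mu).$$
In particular, all the functions $S_v$ and $S_e$ are nonincreasing.

*Proof.* We use backward induction on $v$, so $S_e$ is nonincreasing for every $e\in\mathcal E_v^+$. For fixed $v$ we use induction on $|\mathcal J|$.

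If $\mathcal K$ or $\mathcal X(\mathcal K,\tilde r,\tilde\mu)$ is empty, the left side is zero. Otherwise take $y\in\mathcal X(\mathcal K,\tilde r,\tilde\mu)$ and put
$$\phi=\min_{e\in\mathcal K}\Big(S_e(y_e)+S(\mathcal K\setminus\{e\},y,\tilde\mu)\Big).$$
Extend $y$ to $\mathcal J$ by setting $y_e=r_e$ for $e\notin\mathcal K$. Then $r\le y\le C$ and $\mathbf 1'r\le\mu\le\mathbf 1'y$. So the segment from $r$ to $y$ contains a point $x\in\mathcal X(\mathcal J,r,\mu)$, and $x\le y$. The restriction of $x$ to any set $\mathcal J\setminus\{e\}$ is at most $C$ and has sum at most $\mu$, so the induction hypothesis applies to it.

For $e\in\mathcal K$,
$$S_e(x_e)+S(\mathcal J\setminus\{e\},x,\mu)\ge S_e(y_e)+S(\mathcal K\setminus\{e\},y,\tilde\mu)\ge\phi .$$
For $e\in\mathcal J\setminus\mathcal K$,
$$S_e(x_e)+S(\mathcal J\setminus\{e\},x,\mu)\ge S(\mathcal K,y,\tilde\mu)\ge\phi,$$
because the restriction of $y$ to $\mathcal K$ belongs to $\mathcal X(\mathcal K,y,\tilde\mu)$. Hence $S(\mathcal J,r,\mu)\ge\phi$. Taking the supremum over $y$ completes the proof. $\blacksquare$
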